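\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Total Variation Stability of\\ Semidiscrete Couplings and Brenier Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidiscrete flow matching pairs noise with data through the optimal transport (OT) map from a Gaussian to the whole training set. Every pair then depends on all $N$ data points. How far can the map move when some of the data change? The sharp Wasserstein stability estimates give only $N^{-1/4}$ for the replacement of one point. We determine the true order. For targets on a set of unit diameter in $\R^d$, $d\ge2$, at total variation distance $\delta\le1/d$, the largest possible $L^1$ distance between the OT maps from the standard Gaussian is, up to universal constants,
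\[
\delta\Big(\sqrt{\log(e/\delta)}+\big(d\log(e/\delta)\big)^{1/4}\Big).
\]
No regularity or separation of the targets is assumed. The map is therefore almost, but not quite, Lipschitz in total variation. In Hellinger distance it is Lipschitz, with best constant of order $d^{1/4}$. The upper bounds depend on $d$ only through the Gaussian width of the data, and they hold uniformly in the entropic regularization. In particular, replacing one training point moves the semidiscrete coupling by $O(\sqrt{\log N}/N)$ in every dimension, and this order is attained in the plane. We deduce a certificate for inexact solvers, and generalization and privacy bounds for semidiscrete flow matching that involve neither the dimension nor the number of network parameters. The bound $\delta\sqrt{\log(e/\delta)}$ also holds for every log-concave source with bounded support.
\end{abstract}

\section{Introduction}

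Flow matching (FM) learns a velocity field that carries Gaussian noise to data, by regressing on the displacements $y-x$ of noise/data pairs $(x,y)$ \citep{lipman,albergo}. The law of these pairs is a design choice. Independent pairs (I-FM) are the cheapest, while pairs matched by OT give straighter paths \citep{pooladian,tong}. \citet{sdfm} take the second option to its limit. Their semidiscrete method (SD-FM) solves a single OT problem from the Gaussian to all $N$ training points, and then trains on the resulting coupling.

\paragraph{A Coupling Fitted to the Training Set.}
In I-FM, one training point affects a fraction $1/N$ of the pairs. The usual arguments for generalization and privacy rest on this fact, and SD-FM gives it up. Removing a point frees its cell in noise space. The neighboring cells expand into it and must pass mass to their own neighbors, so the disturbance can reach every cell. A similar issue arises in computation: the solver stops when the cell masses are nearly correct, but the network is trained on the pairing itself. Both issues lead to one question. \emph{If a mass $\delta$ of the target is moved arbitrarily, how far does the optimal map move?}

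\paragraph{Stability of Optimal Transport.}
On the line, the answer in $L^1$ is $D\delta$, where $D$ is the diameter of the data. In higher dimension, the estimates valid for arbitrary targets are H\"older in a Wasserstein distance. Their exponents have recently been made sharp \citep{merigot,openai,wang}, but they yield $\delta^{1/4}$ at best, with constants that depend on $d$. The Lipschitz estimates that we know of require smooth densities, or have constants that grow polynomially with $N$.

\paragraph{The Exact Modulus.}
We answer the question with matching upper and lower bounds. Section~\ref{sec:bg} sets the notation and reviews earlier work. Our results are as follows.
\begin{itemize}
\item In Section~\ref{sec:stab} we find the modulus of continuity of the Gaussian OT map from total variation to $L^1$, jointly in $\delta$ and $d$. A factor $\sqrt{\log(1/\delta)}$ is necessary already in the plane. We also find the order of the Lipschitz constant in Hellinger distance, and we treat log-concave sources with bounded support.
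\item In Section~\ref{sec:fm} we show that the worst-case influence of one training point on the semidiscrete coupling exceeds its influence on the independent coupling by a factor of order $\sqrt{\log N}$, whatever the dimension. We apply the stability bounds to the stopping rule, generalization and privacy of SD-FM.
\end{itemize}
All proofs are in Appendix~\ref{app}.

\section{Background and related work}\label{sec:bg}

\paragraph{Optimal couplings.}
Let $\gamma=\mathcal N(0,I_d)$, and let $\Y\subset\R^d$ be compact, with diameter $D>0$ and Gaussian width $w=\int\max_{y\in\Y}\ip xy\dd\gamma(x)$. We use the standard bounds
\begin{equation}\label{eq:width}
D/\sqrt{2\pi}\le w\le D\min\big\{\sqrt d,\sqrt{2\log|\Y|}\big\}.
\end{equation}
The source $\mu$ is $\gamma$ unless we say otherwise. For a probability measure $\nu$ on $\Y$ and $\eps\ge0$, let $\pi^\eps_\nu$ be the coupling of $\mu$ and $\nu$ that minimizes
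\[
-\int\ip xy\dd\pi(x,y)+\eps\,\KL(\pi\,|\,\mu\otimes\nu).
\]
At $\eps=0$ it is induced by the Brenier map $T_\nu$, the unique gradient of a convex function that pushes $\mu$ to $\nu$ \citep{villani}.

\paragraph{The semidiscrete case.}
For distinct atoms $y_1,\dots,y_n$, a potential $g\in\R^n$ and $\eps>0$, put
\begin{equation}\label{eq:soft}
\varphi_g(x)=\eps\log\sum_j e^{(\ip x{y_j}+g_j)/\eps},\quad
s_i(x)=e^{(\ip x{y_i}+g_i-\varphi_g(x))/\eps},\quad
m_i(g)=\int s_i\dd\mu .
\end{equation}
Let $\pi_{\eps,g}$ be the coupling that sends $x$ to $y_i$ with probability $s_i(x)$. At $\eps=0$, it sends $x$ to the maximizer of $\ip x{y_i}+g_i$. In both cases $\pi_{\eps,g}$ is optimal for its own second marginal, whose weights we denote by $m(g)$. For target weights $b$, SD-FM fits $g$ by stochastic ascent and monitors $\chi^2(m(g)\|b)=\sum_i(m_i(g)-b_i)^2/b_i$.

\paragraph{Distances.}
We compare targets by $\TV(\nu,\nu')=\frac12\int|\mathrm d\nu-\mathrm d\nu'|$ and $\Hel(\nu,\nu')^2=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$. We compare couplings by what they do to the same noise:
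\[
\Delta(\pi,\pi')=\int W_1\big(\pi(\cdot\,|\,x),\pi'(\cdot\,|\,x)\big)\dd\mu(x).
\]
Thus $\Delta(\pi^0_\nu,\pi^0_{\nu'})=\|T_\nu-T_{\nu'}\|_{L^1(\mu)}$. If a bounded function $f(x,y)$ is $\beta$-Lipschitz in $y$, then $|\int f\dd(\pi-\pi')|\le\beta\Delta(\pi,\pi')$.

\paragraph{Stability in Wasserstein distance.}
For sources on convex bodies, \citet{dm} bound $\|T_\nu-T_{\nu'}\|_{L^2}$ by a multiple of $W_1^{1/6}$. The sharp powers are now known to be $W_1^{1/4}$ (\citealp{merigot}; see also \citealp{ruan}) and $W_2^{1/3}$ \citep{openai}. For isotropic log-concave sources and targets in a ball of radius $R$, \citet{wang} prove the bound $17d^{2/3}R^{2/3}W_2^{1/3}$. These results allow the entire target to move slightly, which ours do not. When a small mass $\delta$ moves far, they apply through $W_1\le D\delta$ and $W_2\le D\sqrt\delta$. Entropic maps are Lipschitz in $W_2$, with a worst-case constant of order $1/\eps$ \citep{divol}.

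\paragraph{Stability in the weights.}
The closest earlier result is that of \citet[Theorem 1.3]{bk}. For weights $p,p'$ on $n$ fixed atoms, they bound the total mass of the symmetric differences of the cells by $4n\|p-p'\|_1$. Their theorem covers general costs, but it does not decay when one of $n$ equally weighted points is replaced. \citet{caja} obtain Lipschitz estimates between smooth densities by linearizing along their linear interpolation. We use the same interpolation, with estimates that need no smoothness.

\paragraph{Electrical flows and entropy.}
Our proof draws on several existing ideas. The Jacobian of $m$ is a graph Laplacian \citep{kmt}, so an infinitesimal change of weights produces an electrical current. The $\ell^1$ length of currents is studied by \citet{srs}. Bounding the gradient of a heat kernel by its entropy dissipation goes back to \citet{nash}; see \citet{bdky} for graphs and \citet{gns} for electrical flows. The log-concavity of choice probabilities is classical \citep{caplin}, and \citet{delalande} uses the Pr\'ekopa--Leindler inequality in semidiscrete OT. Our Lemma~\ref{lem:entropy} is a discrete relative of the Bregman Lyapunov argument for mirror Langevin dynamics \citep{ahn}.

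\section{Sharp Stability for Optimal Transport}\label{sec:stab}

Write $\Lambda_\delta=\log(e/\delta)$. The functions $\delta\Lambda_\delta^{1/2}$ and $\delta\Lambda_\delta^{1/4}$ increase on $(0,1]$, and we extend them by $0$ at $\delta=0$.

\paragraph{Upper Bounds.}
Our first theorem depends on the targets only through the diameter and the width of a set that carries them.

\begin{theorem}\label{thm:upper}
Let $\mu=\gamma$ and $\eps\ge0$. Let $\nu,\nu'$ be probability measures on $\Y$, finitely supported if $\eps>0$, and let $\delta=\TV(\nu,\nu')$. Then
\begin{align}
\Delta(\pi^\eps_\nu,\pi^\eps_{\nu'})&\le\delta\Big(15D\,\Lambda_\delta^{1/2}+22\sqrt{Dw}\,\Lambda_\delta^{1/4}\Big),\label{eq:tv}\\
\Delta(\pi^\eps_\nu,\pi^\eps_{\nu'})&\le25\sqrt{Dw}\;\Hel(\nu,\nu').\label{eq:hel}
\end{align}
\end{theorem}

The maps may be discontinuous, the atoms arbitrarily close, and their weights arbitrarily small.

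\paragraph{Matching Lower Bounds.}
Both terms of \eqref{eq:tv} are necessary, with their powers of the logarithm. Let $\omega_d(\delta)$ be the supremum of $\|T_\nu-T_{\nu'}\|_{L^1(\gamma)}$ over all $\nu,\nu'$ with $\TV(\nu,\nu')\le\delta$ that are carried by a common set of diameter at most $1$ in $\R^d$.

\begin{theorem}\label{thm:sharp}
There are universal constants $c,C>0$ such that, for all $d\ge2$ and $0<\delta\le1/d$,
\[
c\,\delta\big(\Lambda_\delta^{1/2}+(d\Lambda_\delta)^{1/4}\big)\ \le\ \omega_d(\delta)\ \le\ C\,\delta\big(\Lambda_\delta^{1/2}+(d\Lambda_\delta)^{1/4}\big).
\]
Moreover, the supremum of $\|T_\nu-T_{\nu'}\|_{L^1(\gamma)}/\Hel(\nu,\nu')$, over distinct $\nu,\nu'$ on a common set of diameter at most $1$, lies between $c\,d^{1/4}$ and $C\,d^{1/4}$.
\end{theorem}

The Lipschitz bound of the line therefore fails in every dimension $d\ge2$. The first term is attained by nested regular polygons in the plane. The second is attained by targets that alternate between the even and odd vertices of a cube. The order $d^{1/4}$ is also that of the maximal Gaussian surface area of a convex set \citep{ball,nazarov}, which enters the convergence analysis of \citet{sdfm}.

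\paragraph{Other Sources.}
The same method applies to sources such as the uniform measure on a convex body.

\begin{theorem}\label{thm:lc}
Let $\mu$ have a log-concave density with bounded support in $\R^d$. There is a constant $C_\mu$, depending only on $\mu$, such that all probability measures $\nu,\nu'$ on $\Y$ satisfy
\[
\|T_\nu-T_{\nu'}\|_{L^1(\mu)}\le C_\mu D\,\delta\sqrt{\log(e/\delta)},\qquad\delta=\TV(\nu,\nu').
\]
If $\mu$ is uniform on a cube or a ball and $d\ge2$, this order is attained as $\delta\to0$ by suitable targets.
\end{theorem}

\paragraph{Where the Square Root Comes From.}
Sending mass from one atom to another creates a current in the network of cells. The map moves at a speed bounded by the length of this current, where the edge $\{i,j\}$ has length $|y_i-y_j|$. We write the current as a time integral along the random walk of the network. By Cauchy--Schwarz, its length over any time interval is at most the geometric mean of the entropy that the walk dissipates and its expected quadratic variation in data space.

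Two properties of optimal transport control these quantities. The walk is a bounded martingale up to a drift, which integration by parts identifies. And log-concavity forces the relative entropy to fall from $H$ to $H/2$ in time $O(D/\sqrt H+\eps)$, whatever the geometry of the cells. The drift thus has little time to act. For fixed $d$, the quadratic variation during a halving stays bounded as $H$ grows, so the current has length $O(\sqrt H)$. A perturbation of mass $\delta$ starts at entropy about $\log(1/\delta)$.

\section{Stable couplings for flow matching}\label{sec:fm}

Fix $\eps\ge0$. For a dataset $S\in\Y^N$, let $\pi_S$ be the optimal coupling of $\gamma$ and the empirical measure of $S$. Two datasets are \emph{neighbors} if they differ in one entry.

\paragraph{SD-FM \textit{vs.} I-FM.}
Two neighbors have at most $N+1$ points between them, so \eqref{eq:width} removes the dimension from \eqref{eq:tv}.

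\begin{corollary}\label{cor:one}
For every $d$, every $\eps\ge0$ and all neighbors $S,S'$,
\[
\Delta(\pi_S,\pi_{S'})\le\kappa_N:=42D\,\frac{\sqrt{\log(eN)}}{N}.
\]
For $\eps=0$, every $d\ge2$ and infinitely many $N$, there are neighbors of joint diameter at most $D$ with $\Delta(\pi_S,\pi_{S'})\ge c\,\kappa_N$, where $c>0$ is universal.
\end{corollary}

Table~\ref{tab} compares this with earlier bounds. For the $N=2.56\cdot10^6$ images used by \citet{sdfm}, it gives $\kappa_N<7\cdot10^{-5}D$ at any resolution.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Coupling and estimate & Source & Bound on $\Delta$\\
\midrule
Independent & any & $D/N$\\
OT, from \citet{bk} & compactly supported density & $O(D)$\\
OT, from \citet{wang} & isotropic log-concave & $O(d^{2/3}DN^{-1/6})$\\
OT, from \citet{merigot} & uniform on a convex body & $O_\mu(DN^{-1/4})$\\
OT with any $\eps\ge0$, Corollary~\ref{cor:one} & Gaussian & $42D\sqrt{\log(eN)}/N$\\
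\bottomrule
\end{tabular}
\caption{Effect of replacing one of $N$ training points.}\label{tab}
\end{table}

\paragraph{Certifying the Pairing.}
The Hellinger bound turns the marginal criterion of SD-FM into a guarantee on the pairs.

\begin{corollary}\label{cor:stop}
Let $\nu$ have positive weights $b$ on $N$ points of $\Y$. For every $g\in\R^N$ and $\eps\ge0$,
\[
\Delta(\pi_{\eps,g},\pi^\eps_\nu)\le30D\,(\log N)^{1/4}\sqrt{\chi^2(m(g)\|b)}.
\]
\end{corollary}

\paragraph{Generalization and Privacy.}
Let $S$ consist of $N$ independent draws from a law $\nu$ on $\Y$. The mean $\bar\pi=\E\pi_S$ is the semidiscrete analogue of the expected batch plan \citep{pooladian,boite}. It need not be close to the population OT plan. It is, however, an exact coupling of $\gamma$ and the \emph{true} law $\nu$, which is what FM requires. We therefore compare the training and population losses
\[
\mathcal L_S(\theta)=\int\ell_\theta\dd\pi_S,\qquad\bar{\mathcal L}(\theta)=\int\ell_\theta\dd\bar\pi .
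\]
We assume that, for every $\theta$, the loss $\ell_\theta(x,y)$ is bounded and $\beta_0$-Lipschitz in $y\in\Y$. An example is the FM loss with time weight $(1-t)^2$ for the velocity $(F_\theta(t,z)-z)/(1-t)$:
\[
\ell_\theta(x,y)=\int_0^1|F_\theta(t,(1-t)x+ty)-y|^2\dd t .
\]
If $F_\theta$ takes values in the convex hull of $\Y$ and is $\beta$-Lipschitz in $z$, then $\beta_0\le2D(1+\beta)$.

Let $G_\theta(x,y)$ be an update direction, such as $\nabla_\theta\ell_\theta$, that is bounded and $\beta_1$-Lipschitz in $y$. Starting from a fixed $\theta_0$, run $K$ steps of
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta_k\Big(\frac1B\sum_{j=1}^BG_{\theta_k}(X_{k,j},Y_{k,j})+\sigma\xi_k\Big).
\end{equation}
The pairs are fresh independent draws from $\pi_S$, the $\xi_k$ are independent standard Gaussians, and $\eta_k,\sigma>0$ are fixed. The value $B=\infty$ stands for the exact average $\int G_{\theta_k}\dd\pi_S$.

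\begin{proposition}\label{prop:gen}
Let $\rho=K\beta_1^2(\kappa_N^2+D\kappa_N/B)/(2\sigma^2)$. For all neighbors, the $\KL$ divergence between the two laws of the trajectory \eqref{eq:sgd} is at most $\rho$. For every $\nu$,
\[
\big|\E[\bar{\mathcal L}(\theta_K)-\mathcal L_S(\theta_K)]\big|\le30\,\beta_0D\sqrt{\rho\log(eN)} .
\]
If $B=\infty$, the trajectory satisfies $\rho$-zero-concentrated differential privacy.
\end{proposition}

The passage from sensitivity to generalization follows known information-theoretic arguments \citep{raginsky,xu,mou}. The new input is Corollary~\ref{cor:one}, since $\mathcal L_S$ is not a sum of independent terms. The same proof applies to I-FM with $D/N$ in place of $\kappa_N$. In these bounds, fitting the coupling to the whole training set thus costs only logarithmic factors.

\subsection*{Limitations and Discussion}
Theorem~\ref{thm:upper} holds for every $\delta$, but we prove that \eqref{eq:tv} is sharp only for $\delta\le1/d$ and $\eps=0$. All results concern the dot-product cost and bounded targets. Proposition~\ref{prop:gen} assumes an exact potential and noisy updates, and it does not bound approximation or optimization error. The constant in Corollary~\ref{cor:stop} is too large to be informative at the tolerance $\chi^2\approx0.05$ used in practice. We report no experiments.

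\subsection*{Conclusion}
Moving a mass $\delta$ of the target moves the Gaussian OT map by order $\delta\sqrt{\log(1/\delta)}$ in the worst case, in every fixed dimension $d\ge2$. The dimension enters only through a second term, of order $\delta(d\log(1/\delta))^{1/4}$. Although a semidiscrete coupling is a global function of the dataset, it is almost as insensitive to each point as the independent coupling.

\appendix
\section{Omitted Proofs}\label{app}

Translating $\Y$ changes none of the quantities in our bounds. For the upper bounds we therefore assume $0\in\Y$, so that $|y|\le D$ on $\Y$. The source $\mu$ is either $\gamma$, in which case we set $R=1$, or a log-concave density supported in a ball of radius $R$. In both cases, every Lipschitz function $F$ and probability measure $\mu'$ satisfy
\begin{equation}\label{eq:T1}
\int F\dd(\mu'-\mu)\le R\,\mathrm{Lip}(F)\sqrt{2\,\KL(\mu'|\mu)} .
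\end{equation}
This follows from the transport inequality of \citet{talagrand} in the first case, and from Pinsker's inequality in the second.

\subsection{Reduction to an Electrical Network}

\begin{lemma}\label{lem:reduce}
It suffices to prove the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:lc} for $\Delta(\pi^\eps_\nu,\pi^\eps_{\nu'})$ with $\eps>0$, when $\nu,\nu'$ have positive weights $p,p'$ on the same finite set. For a bound at $\eps=0$, it suffices to treat all small enough $\eps$, where the threshold may depend on $\nu,\nu'$.
\end{lemma}

\begin{proof}
First let $\nu$ have positive weights on $n$ points. Every coupling has $\KL(\pi|\mu\otimes\nu)\le\log n$, so the transport cost of $\pi^\eps_\nu$ exceeds the optimum by at most $\eps\log n$. If $g$ is an optimal potential at $\eps=0$, this excess is the integral under $\pi^\eps_\nu$ of
\[
\max_j(\ip x{y_j}+g_j)-\ip x{y_i}-g_i .
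\]
For almost every $x$, this nonnegative function vanishes only at $y_i=T_\nu(x)$. Hence $\Delta(\pi^\eps_\nu,\pi^0_\nu)\to0$ as $\eps\to0$.

For arbitrary $\nu,\nu'$ and $\eps=0$, push both measures to a fine finite subset of $\Y$ by the same map. Then mix both with the same small multiple of the uniform law on that subset. Neither operation increases $\TV$ or $\Hel$. When targets on $\Y$ converge weakly, their Brenier maps converge in $\mu$-probability \citep[Corollary 5.23]{villani}, and hence in $L^1(\mu)$. The bounds pass to the limit.

It remains to allow zero weights when $\eps>0$. Let positive weights converge to $p$, and normalize their potentials to have maximum $0$. A subsequence of the potentials converges in $[-\infty,0]^n$. The functions $s_i$ then converge pointwise to functions of the form \eqref{eq:soft} with marginal $p$, which define the optimal coupling for $p$. Dominated convergence gives convergence in $\Delta$.
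\end{proof}

Fix distinct atoms $y_1,\dots,y_n\in\Y$, with $n\ge2$, and $\eps>0$. For a potential $g$, define
\[
A_{ij}=\frac1\eps\int s_is_j\dd\mu,\qquad(Lu)_i=\sum_jA_{ij}(u_i-u_j),\qquad
\Len(u)=\sum_{i<j}A_{ij}|u_i-u_j|\,|y_i-y_j| .
\]
The matrix $L$ is symmetric and positive semidefinite, and its kernel consists of the constants. The function $\Len$ is a seminorm that vanishes on constants. Differentiating \eqref{eq:soft} in $g$ along a direction $u$, and in $x$, gives
\begin{equation}\label{eq:deriv}
\partial_us_i=\frac1\eps\sum_js_is_j(u_i-u_j),\qquad\nabla s_i=\frac1\eps\sum_js_is_j(y_i-y_j).
\end{equation}
Thus $L$ is the Jacobian of $m$. For positive $p$, the function $g\mapsto\ip pg-\int\varphi_g\dd\mu$ has gradient $p-m(g)$. Modulo constants, it is strictly concave and tends to $-\infty$ at infinity. So $m$ is a diffeomorphism from $\R^n/\R\mathbf 1$ onto the open simplex.

\begin{lemma}\label{lem:path}
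Let $(p_\tau)_{\tau\in[0,1]}$ be a smooth path of positive weights from $\nu$ to $\nu'$. Let $u_\tau$ solve $Lu_\tau=\dot p_\tau$, where $L$ and $\Len$ are evaluated at $p_\tau$. Then
\[
\Delta(\pi^\eps_\nu,\pi^\eps_{\nu'})\le\int_0^1\Len(u_\tau)\dd\tau .
\]
\end{lemma}

\begin{proof}
Up to a constant, $u=u_\tau$ is the derivative of the potential. For a $1$-Lipschitz function $f$ and fixed $x$, \eqref{eq:deriv} gives
\[
\frac{\mathrm d}{\mathrm d\tau}\sum_if(y_i)s_i=\frac1\eps\sum_{i<j}s_is_j(u_i-u_j)\big(f(y_i)-f(y_j)\big)\le\frac1\eps\sum_{i<j}s_is_j|u_i-u_j|\,|y_i-y_j| .
\]
Integrate in $\tau$, take the supremum over $f$, and integrate in $x$.
\end{proof}

\subsection{Properties of the Random Walk}

Fix $g$ and put $p=m(g)$. Given a probability vector $\alpha$, let $q_t$ solve
\[
\dot q_t=-Lh_t,\qquad h_t=q_t/p,\qquad q_0=\alpha .
\]
This is the law of the Markov chain with jump rates $A_{ij}/p_i$. It is positive for $t>0$ and converges exponentially to $p$. Therefore
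\begin{equation}\label{eq:green}
u^\alpha:=\int_0^\infty(h_t-\mathbf 1)\dd t\qquad\text{satisfies}\qquad Lu^\alpha=\alpha-p .
\end{equation}
We track the relative entropy and the rate of quadratic variation,
\[
H(t)=\KL(q_t|p),\qquad Q(t)=\sum_{i,j}h_{t,i}A_{ij}|y_i-y_j|^2,
\]
and we omit $t$ when it is clear. The function $\bar h=\sum_ih_is_i$ is a probability density with respect to $\mu$. With $r_i=h_is_i/\bar h$, the chain rule for entropy reads
\begin{equation}\label{eq:chain}
H=\KL(\bar h\mu|\mu)+\int\KL\big(r(x)|s(x)\big)\,\bar h(x)\dd\mu(x).
\end{equation}

\begin{lemma}[Entropy decay]\label{lem:entropy}
For all $t\ge0$, we have $\int_t^\infty H(t')\dd t'\le RD\sqrt{2H(t)}+\eps H(t)$.
\end{lemma}

\begin{proof}
By continuity we may assume $t>0$. For a positive probability vector $q$, set
\[
\Psi(q)=\max_u\Big\{\ip qu-\int(\varphi_{g+u}-\varphi_g)\dd\mu\Big\}\ge0 .
\]
The maximizer $u$ satisfies $m(g+u)=q$ and depends smoothly on $q$, modulo constants.

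The function $\log s_i$ is jointly concave in $(x,g)$, and $\mu$ is log-concave. Marginals of log-concave functions are log-concave \citep{prekopa}, so $\log m_i$ is concave. Its tangent inequality at $g$ is
\[
\log(q_i/p_i)\le(Lu)_i/p_i .
\]
Multiply by $q_i$ and sum. At $q=q_t$, this gives
\[
H(t)\le\ip{h_t}{Lu}=-\ip{\dot q_t}u=-\frac{\mathrm d}{\mathrm dt}\Psi(q_t).
\]
Since $\Psi\ge0$, we obtain $\int_t^\infty H\le\Psi(q_t)$.

To bound $\Psi(q_t)$, let $\psi=\varphi_{g+u}-\varphi_g=\eps\log\sum_is_ie^{u_i/\eps}$. Its gradient is a difference of two points of the convex hull of $\Y$, so $\psi$ is $D$-Lipschitz. The Gibbs variational inequality gives $\sum_ir_iu_i\le\psi+\eps\KL(r|s)$ at every $x$. Integrate against $\bar h\mu$, and note that $\int r_i\bar h\dd\mu=q_i$. By \eqref{eq:chain} and \eqref{eq:T1},
\[
\Psi(q_t)\le\int\psi\,(\bar h-1)\dd\mu+\eps H(t)\le RD\sqrt{2H(t)}+\eps H(t).\qedhere
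\]
\end{proof}

\begin{lemma}[Quadratic variation]\label{lem:qv}
We have $Q\le D^2/\eps$ and
\begin{equation}\label{eq:qv}
Q=\frac{\mathrm d}{\mathrm dt}\sum_iq_i|y_i|^2+2\sum_ih_i\int\ip{y_i}{\nabla s_i}\dd\mu .
\end{equation}
If $\mu=\gamma$, the last sum is at most $w+D\sqrt{2H}$.
\end{lemma}

\begin{proof}
The first bound follows from $\sum_jA_{ij}=p_i/\eps$. For \eqref{eq:qv}, multiply the identity
\[
|y_i-y_j|^2=|y_j|^2-|y_i|^2+2\ip{y_i}{y_i-y_j}
\]
by $h_iA_{ij}$, sum over $i,j$, and use \eqref{eq:deriv}. If $\mu=\gamma$, then $\int\nabla s_i\dd\gamma=\int xs_i\dd\gamma$. The last sum is therefore at most $\int\max_{y\in\Y}\ip xy\,\bar h(x)\dd\gamma(x)$. The maximum is a $D$-Lipschitz function with Gaussian mean $w$, so \eqref{eq:T1} and \eqref{eq:chain} give the claim.
\end{proof}

Suppose $\alpha\ne p$. Let $H_k=2^{-k}\KL(\alpha|p)$, and let $t_k$ be the first time at which $H=H_k$. Since $H$ is positive, decreasing and tends to $0$, the intervals $[t_k,t_{k+1}]$ cover $[0,\infty)$. On the $k$th interval $H\ge H_k/2$, so Lemma~\ref{lem:entropy} yields
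\begin{equation}\label{eq:duration}
t_{k+1}-t_k\le2RD\sqrt{2/H_k}+2\eps .
\end{equation}
The entropy dissipation is $-\dot H=\sum_{i<j}A_{ij}(h_i-h_j)(\log h_i-\log h_j)$. For $a,b>0$ we have $(a-b)^2\le\frac{a+b}2(a-b)(\log a-\log b)$. Cauchy--Schwarz over the edges thus gives $\Len(h_t)^2\le-\dot HQ/2$. Cauchy--Schwarz in time then gives
\begin{equation}\label{eq:phase}
\int_{t_k}^{t_{k+1}}\Len(h_t)\dd t\le\frac12\Big(H_k\int_{t_k}^{t_{k+1}}Q\dd t\Big)^{1/2}.
\end{equation}

\begin{proposition}[Length of a current]\label{prop:len}
If $\mu=\gamma$, every probability vector $\alpha$ satisfies
\[
\Len(u^\alpha)\le7.5\,D\,\KL(\alpha|p)^{1/2}+11\sqrt{Dw}\,\KL(\alpha|p)^{1/4}.
\]
\end{proposition}

\begin{proof}
The case $\alpha=p$ is trivial. Otherwise we claim that
\[
\int_{t_k}^{t_{k+1}}Q\dd t\le17D^2+8\sqrt2\,Dw\,H_k^{-1/2}.
\]
If $\eps>D\sqrt{2/H_k}$, the interval has length at most $4\eps$ by \eqref{eq:duration}, and $Q\le D^2/\eps$ proves the claim. Otherwise its length is at most $4D\sqrt{2/H_k}$. Since $0\le\sum_iq_i|y_i|^2\le D^2$, Lemma~\ref{lem:qv} bounds the integral by
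\[
D^2+8D\sqrt{2/H_k}\,\big(w+D\sqrt{2H_k}\big),
\]
which proves the claim again. The right side of \eqref{eq:phase} is therefore at most $2.07DH_k^{1/2}+1.69\sqrt{Dw}\,H_k^{1/4}$. Sum the two geometric series and use \eqref{eq:green}.
\end{proof}

\begin{lemma}[Spectral gap]\label{lem:gap}
If $\mu=\gamma$, then $\mathrm{Var}_p(u)\le\max\{2\eps,120D\}\,\ip u{Lu}$ for all $u\in\R^n$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the smallest positive eigenvalue of $\mathrm{diag}(p)^{-1}L$. We must show that $1/\lambda\le\max\{2\eps,120D\}$. Normalize an eigenvector $f$ so that $\|f\|_\infty=f_i=1$ for some $i$. Start the walk from $\alpha_j=p_i^{-1}\int s_is_j\dd\gamma$. Then $\ip pf=0$ and $\ip\alpha f=1-\eps\lambda$, so
\[
\ip{q_t-p}f=(1-\eps\lambda)e^{-\lambda t}.
\]
The laws $\alpha$ and $p$ are the images of $\mu_i=s_i\gamma/p_i$ and $\gamma$ under the kernel $s$. Data processing and the Gaussian logarithmic Sobolev inequality \citep{gross} give
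\[
\KL(\alpha|p)\le\KL(\mu_i|\gamma)\le\frac12\int|\nabla\log s_i|^2\dd\mu_i\le\frac{D^2}{2\eps^2}.
\]
Hence \eqref{eq:duration} becomes $t_{k+1}-t_k\le3\sqrt2\,DH_k^{-1/2}$. Summing over the $k$ with $H_k>1/32$ shows that $H(82D)\le1/32$. By Pinsker's inequality, $(1-\eps\lambda)e^{-82D\lambda}\le1/4$. Thus $\eps\lambda\ge1/2$ or $82D\lambda\ge\log2$, as required.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work in the setting of Lemma~\ref{lem:reduce}, with $\delta>0$. For \eqref{eq:tv}, take $p_\tau=(1-\tau)p+\tau p'$. Then $\dot p_\tau=\delta(\alpha^+-\alpha^-)$, where $\alpha^\pm=(p'-p)_\pm/\delta$ are probability vectors. By \eqref{eq:green} at the weights $p_\tau$, we may take $u_\tau=\delta(u^{\alpha^+}-u^{\alpha^-})$. Coordinatewise, $\alpha^+\le p_\tau/(\tau\delta)$ and $\alpha^-\le p_\tau/((1-\tau)\delta)$. Hence
\begin{equation}\label{eq:avg}
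\int_0^1\KL(\alpha^\pm|p_\tau)\dd\tau\le\int_0^1\log\frac1{\tau\delta}\dd\tau=\Lambda_\delta .
\end{equation}
Lemma~\ref{lem:path}, Proposition~\ref{prop:len} and Jensen's inequality now give \eqref{eq:tv}.

For \eqref{eq:hel}, apply Lemma~\ref{lem:qv} to the stationary walk. It shows that
\[
\sum_{i<j}A_{ij}|y_i-y_j|^2\le\min\{w,D^2/(2\eps)\}.
\]
If $Lu=\dot p$, then $\ip u{Lu}^2=\ip u{\dot p}^2\le\mathrm{Var}_p(u)\sum_i\dot p_i^2/p_i$. Cauchy--Schwarz, Lemma~\ref{lem:gap} and \eqref{eq:width} therefore yield
\[
\Len(u)^2\le\min\Big\{w,\frac{D^2}{2\eps}\Big\}\max\{2\eps,120D\}\sum_i\frac{\dot p_i^2}{p_i}\le120Dw\sum_i\frac{\dot p_i^2}{p_i}.
\]
Let $\sqrt{p_\tau}$ follow the shortest arc of the unit sphere from $\sqrt p$ to $\sqrt{p'}$. Its speed is $\frac12(\sum_i\dot p_i^2/p_i)^{1/2}$. The arc subtends an angle of at most $\pi/2$, so its length is at most $\frac\pi{2\sqrt2}\Hel(\nu,\nu')$. Lemma~\ref{lem:path} gives \eqref{eq:hel}, because $\pi\sqrt{60}<25$.
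\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lc}]
Only the estimate of the drift in \eqref{eq:qv} has to change. Let $f$ be the density of $\mu$. After a translation, there are $r,R,a>0$ such that $\mu$ is supported in $\{|x|\le R\}$ and $f\ge e^{-a}\sup f$ on $\{|z|\le r\}$. For such a $z$ and $x_t=(1-t)x+tz$, log-concavity gives $f(x_t)\ge e^{-at}f(x)$. Consequently
\[
\int s_i(x_t)\dd\mu(x)\le e^{at}(1-t)^{-d}p_i\qquad(0\le t<1),
\]
with equality at $t=0$. Differentiate there and choose $z=ry_i/D$:
\begin{equation}\label{eq:contract}
\frac rD\int\ip{y_i}{\nabla s_i}\dd\mu\le(a+d)p_i+\int\ip x{\nabla s_i}\dd\mu .
\end{equation}
By \eqref{eq:soft}, $\ip x{y_i-y_j}=\eps\log(s_i/s_j)-(g_i-g_j)$. Write $\mathrm{Ent}(s)=-\sum_js_j\log s_j$. Using \eqref{eq:deriv} and $\log s_i\le0$, we get
\begin{equation}\label{eq:exact}
\sum_ih_i\int\ip x{\nabla s_i}\dd\mu\le-\ip h{Lg}+\int\bar h\,\mathrm{Ent}(s)\dd\mu=\frac{\mathrm d}{\mathrm dt}\ip{q_t}g+\int\bar h\,\mathrm{Ent}(s)\dd\mu .
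\end{equation}

Fix the atoms and the two positive weight vectors, and let $p_*$ be their smallest entry. For small enough $\eps$, the following hold uniformly along the linear path of weights and for every starting law $\alpha$.
\begin{enumerate}
\item The last integral in \eqref{eq:exact} is at most $1$. Indeed, $\bar h\le1/p_*$ and $\mathrm{Ent}(s)\le\log n$. Moreover, $\mathrm{Ent}(s)\to0$ uniformly outside the slabs on which two of the scores $\ip x{y_i}+g_i$ are within $\sqrt\eps$. The measure of these slabs tends to $0$ uniformly in $g$.
\item We have $\max g-\min g\le2RD$. Indeed, $s_i/s_j\ge e^{(g_i-g_j-RD)/\eps}$ on the support of $\mu$, so $g_i-g_j\le RD+\eps\log(1/p_*)$.
\item We have $t_{k+1}-t_k\le4RDH_k^{-1/2}$, by \eqref{eq:duration} and $H_k\le\log(1/p_*)$.
\end{enumerate}
Combining these facts with \eqref{eq:qv}, \eqref{eq:contract} and \eqref{eq:exact} gives
\[
\int_{t_k}^{t_{k+1}}Q\dd t\le D^2\Big(1+\frac{4R}r+\frac{8R(a+d+1)}{r\sqrt{H_k}}\Big).
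\]
Summing \eqref{eq:phase} yields $\Len(u^\alpha)\le C_\mu D\big(\KL(\alpha|p)^{1/2}+\KL(\alpha|p)^{1/4}\big)$, where $C_\mu$ does not depend on the atoms or the weights. Lemma~\ref{lem:path}, \eqref{eq:avg} and Lemma~\ref{lem:reduce} complete the proof as before.
\end{proof}

\subsection{Lower Bounds}

\begin{lemma}[Nested polygons]\label{lem:polygon}
Let $\mu$ be an absolutely continuous source on $\R^d$, $d\ge2$. Suppose that its marginal on the first two coordinates has a positive, radial, nonincreasing density on a centered disc, possibly the whole plane, of mass $m_0$. If $K\ge1$ is an integer and $0<32^K\delta\le m_0$, there are $\nu,\nu'$ on a set of diameter at most $4$ with
\[
\TV(\nu,\nu')=\delta,\qquad\|T_\nu-T_{\nu'}\|_{L^1(\mu)}\ge\tfrac27\,\delta\sqrt K .
\]
\end{lemma}

\begin{proof}
All atoms lie in the plane of the first two coordinates, and we work in that plane. Let $M=\lceil\pi\sqrt{3K}\rceil\le7\sqrt K$. For $0\le k\le K$, \emph{level} $k$ consists of the $M$ points of radius $r_k=1+k/K$ with angles in $\frac\pi M(k+2\mathbb Z)$. Points of consecutive levels are at distance at least $2\sin\frac\pi{2M}\ge2/M$.

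Let $\sigma_k(x)$ be the maximum of $\ip xy$ over level $k$. Then
\[
0\le r_k|x|-\sigma_k(x)\le r_k\big(1-\cos\tfrac\pi M\big)|x|\le\frac{|x|}{3K}.
\]
The homogeneous function $F_k=\sigma_{k+1}-\sigma_k$ thus lies between $\frac{2|x|}{3K}$ and $\frac{4|x|}{3K}$. For $0<P<m_0/4$, let $U_k(P)$ be its sublevel set of mass $P$. This set lies between two centered discs whose radii have ratio $2$. Inside the disc of the hypothesis, doubling a radius multiplies the mass by at most $4$. Hence both discs lie inside it, and their masses are in $[P/4,4P]$. It follows that
\[
U_k(P)\subset U_l(P')\qquad\text{whenever }16P\le P'<m_0/4 .
\]
For $k<K$, put $U_k=U_k(32^k\delta)$ and $U_k'=U_k(32^k\delta+\delta)$. Then
\[
U_0\subset U_0'\subset U_1\subset U_1'\subset\dots\subset U_{K-1}\subset U_{K-1}' .
\]

Write $U_k=\{F_k\le a_k\}$, and consider the convex function $\varphi=\max_k(\sigma_k-\sum_{l<k}a_l)$. Because the sets are nested, the maximum is attained at the first $k$ with $x\in U_k$, or at $K$ if there is none. Define $\varphi'$ in the same way from the sets $U'_k$. Let $\nu,\nu'$ be the images of $\mu$ under $\nabla\varphi,\nabla\varphi'$, which are then their Brenier maps.

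All the sets $U_k,U_k'$ are invariant under rotation by $2\pi/M$. So each level $k<K$ shares its mass equally among its atoms, under both measures. Levels $1,\dots,K-1$ have the same masses under $\nu$ and $\nu'$. Each atom of level $0$ gains $\delta/M$ under $\nu'$, and each atom of level $K$ loses $\delta/M$. Thus $\TV(\nu,\nu')=\delta$. On $U_k'\setminus U_k$, the first map takes values in level $k+1$ and the second in level $k$. These $K$ sets are disjoint and have mass $\delta$ each, so the $L^1$ distance is at least $2K\delta/M$.
\end{proof}

Below, $\phi$ is the standard normal density, and $c,C$ are positive universal constants that may change from line to line.

\begin{lemma}[Alternating half-cubes]\label{lem:cube}
Let $\mu=\gamma$, $n=d-1\ge64$, $1\le\Theta\le\sqrt n$ and $0<\delta\le n^{-3/4}\phi(\Theta)/7$. There are $\nu,\nu'$ on a set of diameter at most $\sqrt5$ with
\[
\TV(\nu,\nu')=\delta,\qquad\|T_\nu-T_{\nu'}\|_{L^1(\gamma)}\ge c\,\delta\,n^{1/4}\sqrt\Theta .
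\]
If $\Theta=1$, they also satisfy $\Hel(\nu,\nu')\le C\delta$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $K=\lfloor n^{3/4}\sqrt\Theta/4\rfloor\ge5$ and $\zeta=\Theta/K$. Then $4n^{-3/4}\le\zeta\le1$ and $\zeta\Theta\le8$. In particular, $\delta<\zeta\phi(\Theta)/24$. Also, $\phi$ varies by at most a universal factor on any subinterval of $[-1,\Theta+1]$ of length $4\zeta$.

For $0\le k\le K$, level $k$ consists of the points
\[
\big(k/K,\ v/\sqrt n\big),\qquad v\in\{-1,1\}^n,\quad\textstyle\prod_iv_i=(-1)^k .
\]
Points of consecutive levels are at distance at least $2/\sqrt n$. Write the Gaussian vector as $(X,Z)\in\R\times\R^n$. Let $Z_*=\min_i|Z_i|$ and $\xi=\prod_i\mathrm{sign}(Z_i)$. The maximum of $\ip Zv$ over level $k$ is $\|Z\|_1-Z_*+(-1)^k\xi Z_*$.

Take a potential that is constant on each level, and let $S_k$ be $K$ times the best score in level $k$. Then
\begin{equation}\label{eq:inc}
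S_{k+1}-S_k=X-(-1)^kV-a_k,\qquad V=2K\xi Z_*/\sqrt n,
\end{equation}
where the thresholds $a_0,\dots,a_{K-1}$ parametrize the potential up to a constant. The event $\mathcal G=\{Z_*\le1/n\}$ is independent of $X$ and has probability at least $1-e^{-2\phi(1)}>1/3$. On this event $|V|\le\zeta/8$.

Choose $a_k=k\zeta$. Let $\nu$ be the image of $\gamma$ under the corresponding map, and let $J=\arg\max_kS_k$. Put $I_k=X-(-1)^kV-a_k$. On $\mathcal G\cap\{|I_k|<\zeta/8\}$, the increments \eqref{eq:inc} before the $k$th exceed $\zeta/2$, and those after it are below $-\zeta/2$. Hence
\begin{equation}\label{eq:events}
J=k\ \text{ on }\mathcal G\cap\{-\zeta/8<I_k<0\},\qquad J=k+1\ \text{ on }\mathcal G\cap\{0<I_k<\zeta/8\}.
\end{equation}
Each of these events has probability at least $\zeta\phi(\Theta)/24>\delta$.

Changes of an even number of signs of $Z$ preserve $\gamma$ and act transitively on each level. So $\nu$ is uniform within levels, and every level has mass greater than $\delta$. Obtain $\nu'$ by moving mass $\delta$ from level $K$ to level $0$, keeping both uniform. Averaging a maximizer of the concave dual problem over the sign changes shows that $\nu'$ has an optimal potential that is constant on levels. Denote its thresholds by $a_k+e_k$, its scores by $S'_k=S_k+u_k$, and its maximizing level by $J'$. Ties have probability zero.

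\emph{The thresholds move little.} If $J'\ne J$, then $u_{J'}>u_J$. Fix $k$ and let $U=\{l:u_l>u_k\}$. Since $J\in U$ implies $J'\in U$,
\[
\Pp(J=k,\,J'\ne k)\le\Pp(J\notin U,\,J'\in U)=\Pp(J'\in U)-\Pp(J\in U)\le\delta .
\]
If $e_k>\zeta/8$, then $S'_{k+1}<S'_k$ on the second event of \eqref{eq:events}, which contradicts this bound at level $k+1$. The first event rules out $e_k<-\zeta/8$ in the same way. Thus $|e_k|\le\zeta/8$ for all $k$.

Let $E_k$ be the part of $\mathcal G$ on which $I_k$ lies strictly between $0$ and $e_k$. On $E_k$ we have $\{J,J'\}=\{k,k+1\}$. These events are therefore disjoint, and
\begin{equation}\label{eq:Ek}
\Pp(E_k)\ge c\,\phi(a_k)|e_k|,\qquad\|T_\nu-T_{\nu'}\|_{L^1(\gamma)}\ge\frac2{\sqrt n}\sum_k\Pp(E_k).
\end{equation}

\emph{Mass $\delta$ crosses every cut.} Put $\bar a_k=(a_{k-1}+a_k)/2$, an increasing sequence. By \eqref{eq:inc}, $S_{k+1}-S_{k-1}=2(X-\bar a_k)$ for every value of $V$. Fix $1\le k\le K-2$. If $X<\bar a_k$, no level above $k$ is optimal. If $X>\bar a_{k+1}$, no level up to $k$ is optimal. In between, $J\in\{k,k+1\}$. Thus, almost surely,
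\[
J\le k\iff X<\mathrm{median}\big(\bar a_k,\ a_k+(-1)^kV,\ \bar a_{k+1}\big).
\]
The perturbed thresholds also increase, so the same formula describes $J'$. The two medians lie within $\zeta$ of $a_k$, and they differ by at most $\max\{|e_{k-1}|,|e_k|,|e_{k+1}|\}$. Conditioning on $V$ and using \eqref{eq:Ek}, we find
\[
\delta=\Pp(J'\le k)-\Pp(J\le k)\le C\big(\Pp(E_{k-1})+\Pp(E_k)+\Pp(E_{k+1})\big).
\]
Summing over $k$ gives $\sum_k\Pp(E_k)\ge cK\delta$, and \eqref{eq:Ek} gives the stated distance.

If $\Theta=1$, then $J=0$ on $\mathcal G\cap\{X<-1\}$ and $J=K$ on $\mathcal G\cap\{X>1\}$. Both extreme levels thus have mass at least $c$, and $\Hel(\nu,\nu')^2\le\chi^2(\nu'\|\nu)\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} and of the lower bound in Theorem~\ref{thm:lc}]
The upper bounds in Theorem~\ref{thm:sharp} follow from Theorem~\ref{thm:upper} and $w\le D\sqrt d$. Scaling the targets scales their Brenier maps, so our examples can be brought to unit diameter.

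Lemma~\ref{lem:polygon} applies to the Gaussian, and to the uniform law on a centered cube or ball. With $K=\lfloor\log_{32}(m_0/\delta)\rfloor$, it proves the lower bound in Theorem~\ref{thm:lc}. It also gives $\omega_d(\delta)\ge c\delta\Lambda_\delta^{1/2}$ for $\delta\le1/32$. For larger $\delta$ this bound follows from $\omega_d(\delta)\ge\delta$, which is seen by moving mass $\delta$ a unit distance away from a point mass.

If $d\le C\Lambda_\delta$, the term $(d\Lambda_\delta)^{1/4}$ is at most a constant times $\Lambda_\delta^{1/2}$, and we are done. We may thus assume that $n=d-1$ exceeds both $\Lambda_\delta$ and a large universal constant. Then $\delta\le1/n$ is small, and $\Theta=\frac12\Lambda_\delta^{1/2}$ lies in $[1,\sqrt n]$. Moreover,
\[
n^{-3/4}\phi(\Theta)\ge c\,\delta^{3/4}\delta^{1/8}\ge7\delta .
\]
Lemma~\ref{lem:cube} gives $\omega_d(\delta)\ge c\delta(d\Lambda_\delta)^{1/4}$.

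For the Hellinger constant, use Lemma~\ref{lem:cube} with $\Theta=1$ if $d\ge65$. If $d\le64$, two point masses at unit distance suffice.
\end{proof}

\subsection{Consequences for Flow Matching}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Apply \eqref{eq:tv} on the union of the two datasets. There $\delta\le1/N$ and $w\le D\sqrt{2\log(eN)}$, and $15+22\cdot2^{1/4}<42$.

For the lower bound, use the construction of Lemma~\ref{lem:polygon} with $\mu=\gamma$, $N=32^KM$ and $\delta=M/N$. All masses are multiples of $1/N$. So $\nu$ and $\nu'$ are empirical measures of datasets, with repetitions, that differ in $M$ entries. Change these entries one at a time. By the triangle inequality, some step moves the map by at least $2\sqrt K/(7N)$. Since $K\ge c\log(eN)$, rescaling proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
The coupling $\pi_{\eps,g}$ is optimal for the weights $m(g)$. Apply \eqref{eq:hel} on the $N$ points, using $\Hel^2\le\chi^2$ and $25\cdot2^{1/4}<30$.
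\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Fix neighbors $S,S'$ and a common current parameter $\theta$. By Corollary~\ref{cor:one}, draws from $\pi_S$ and $\pi_{S'}$ can be coupled as $(X,Y)$ and $(X,Y')$ with $\E|Y-Y'|\le\kappa_N$. Then also $\E|Y-Y'|^2\le D\kappa_N$. Using $B$ independent copies, the two batch averages in \eqref{eq:sgd} have mean squared difference at most $\beta_1^2(\kappa_N^2+D\kappa_N/B)$. By joint convexity of $\KL$ and its formula for Gaussians, the two transition laws have divergence at most $\rho/K$. The chain rule proves the first claim.

If $B=\infty$, each step is a Gaussian mechanism with sensitivity at most $\beta_1\kappa_N$. Such a mechanism satisfies zero-concentrated differential privacy with parameter $\beta_1^2\kappa_N^2/(2\sigma^2)$, and these parameters add under adaptive composition \citep{bun}. This proves the last claim.

Now let $S=(Y_1,\dots,Y_N)$ be i.i.d., and let $S^{-i}$ omit $Y_i$. Independence of the entries and convexity of $\KL$ bound the mutual information:
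\[
I(S;\theta_K)\le\sum_{i=1}^NI(Y_i;\theta_K\,|\,S^{-i})\le N\rho .
\]
For fixed $\theta$, replacing one entry changes $\mathcal L_S(\theta)$ by at most $\beta_0\kappa_N$, and $\E\mathcal L_S(\theta)=\bar{\mathcal L}(\theta)$. The bounded differences inequality \citep{mcd} gives
\[
\log\E\,e^{t(\bar{\mathcal L}(\theta)-\mathcal L_S(\theta))}\le t^2N\beta_0^2\kappa_N^2/8\qquad(t\in\R).
\]
Apply the Gibbs variational inequality to the joint law of $(S,\theta_K)$ and the product of its marginals:
\[
t\,\E[\bar{\mathcal L}(\theta_K)-\mathcal L_S(\theta_K)]\le N\rho+t^2N\beta_0^2\kappa_N^2/8 .
\]
Optimizing over $t$ bounds the absolute value of the expectation by $\beta_0N\kappa_N\sqrt{\rho/2}\le30\beta_0D\sqrt{\rho\log(eN)}$.
\end{proof}

\end{document}
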